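# Discrete Fenchel Duality and Alternating Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Fenchel-type min-max theorem is proved for functions on the integer lattice, with a parity condition in place of an exchange axiom. An integrally concave function with finite effective domain determines a signed graph, which records the pairs of variables that act as complements or as substitutes. If the graphs of two such functions form no alternating cycle with an odd number of negative edges, the min-max identity holds, with integral dual variables when the functions are integer-valued. No weaker condition on the two graphs suffices. The duality theorems for M♮-convex pairs, for L♮-convex pairs, and for an integrally convex function paired with a separable one are special cases. Conversely, these three are the only duality theorems between classes that contain the intervals and are closed under renaming of variables, direct sums, translations and addition of linear functions. For a single class of this kind, bounded denominators in the continuous relaxation force half-integrality, and all classes with this property are determined.

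**Keywords:** Discrete convex analysis, Fenchel duality, Steinitz's exchange property, integrally convex function, signed graph.

**AMS Classifications:** 90C27, 90C25, 90C10.

## 1 Introduction

For a concave function $\omega$ and a convex function $\zeta$, Fenchel duality expresses the maximum of $\omega-\zeta$ as a minimum over dual variables. On the integer lattice this identity usually fails, and a basic task of discrete convex analysis is to explain when it survives.

Murota [17] proved it for M-concave and M-convex functions, which are defined by a quantitative form of Steinitz's exchange property. His theorem contains Edmonds' intersection theorem [4] and Frank's separation theorem [7]. Two further theorems have been found since, so that duality is known, with primal and dual integrality, in the following cases.

- $\omega$ is M♮-concave and $\zeta$ is M♮-convex [17], [19].
- $\omega$ is L♮-concave and $\zeta$ is L♮-convex [18], [19].
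- One function is integrally convex and the other is separable concave (Murota–Tamura [20]).

All these functions are integrally convex or concave in the sense of Favati–Tardella [5]. That property alone does not give duality, which fails already for an M♮-concave function paired with an L♮-convex one.

A second line of work obtains duality from a unimodular system of edge directions (Danilov–Koshevoy [3], Baldwin–Klemperer [1], Lang–Yang [16]). The edge directions of L♮-convex functions, and of integrally convex functions in general, are not unimodular. The familiar necessity results concern sums over arbitrarily many agents [1], [3], or assume that the class contains particular substitutes valuations [10], [12].

This paper treats three questions, for functions with finite effective domains.

- *Is there one duality theorem behind the three cases?* We attach a signed graph to every integrally concave function. The known classes correspond to the simplest graphs:
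$$
\begin{array}{ccc}
\text{[Function]}&&\text{[Graph]}\\
\text{M}^\natural\text{-concave}&\Longleftrightarrow&\text{no positive edge}\\
\text{L}^\natural\text{-concave}&\Longleftrightarrow&\text{no negative edge}\\
\text{separable concave}&\Longleftrightarrow&\text{no edge.}
\end{array}\tag{1.1}
$$
Theorem 4.1 proves primal and dual integrality whenever the two graphs form no negative alternating cycle. Theorem 4.2 shows that this is the weakest sufficient condition on the graphs. The proof uses none of the earlier discrete duality theorems.

- *Is the exchange property forced by duality?* Theorem 5.2 characterizes the pairs of functions for which duality holds in every network made of their copies. A function has this property together with itself exactly when, up to the signs of its variables, it is the direct sum of an M♮-concave and an L♮-concave function (Theorem 5.3). Among classes that contain the intervals and are closed under renaming, direct sums, translations and linear perturbations, there is no fourth duality theorem (Theorem 5.4).

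- *What is gained by allowing bounded denominators?* For a single class with these closure properties, only the denominator two can be gained, and in only two ways (Theorem 6.1).

**Remark 1.1** Parity conditions on cycles are classical for linear constraints. Commoner [2] showed that one implies total unimodularity, and Yannakakis [22] described the resulting matrices. Theorem 3.3 can be viewed as a nonlinear counterpart of Commoner's theorem. That an inconsistent cycle of substitutes and complements can obstruct an equilibrium is well known in economics [1], [15], [21]. The use of gadgets in Sections 5 and 6 is borrowed from constraint satisfaction; see in particular Feder [6]. □

## 2 Functions and Their Signed Graphs

### 2.1 Definitions

Let $V$ be a finite set, and let $\chi_u$ be the unit vector of $u\in V$. A *function* is a map $\omega:\mathbf Z^V\to\mathbf R\cup\{-\infty\}$ that is finite on a nonempty finite set, its effective domain. The *indicator* of a set is $0$ on the set and $-\infty$ elsewhere. We use three operations:

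- the *tilt* $\omega[p](x):=\omega(x)+\langle p,x\rangle$, for $p\in\mathbf R^V$;
- the *translate* $x\mapsto\omega(x-z)$, for $z\in\mathbf Z^V$;
- the *direct sum* $(\omega_1\oplus\omega_2)(x,y):=\omega_1(x)+\omega_2(y)$.

The concave closure $\hat\omega$ is the least concave function on $\mathbf R^V$ that majorizes $\omega$. The integral polytopes
$$\operatorname{argmax}\hat\omega[p]=\operatorname{conv}(\operatorname{argmax}\omega[p])\qquad(p\in\mathbf R^V)$$
are the *cells* of $\omega$. A nonempty face of a cell is a cell.

A *unit cube* is a set $K=z+[0,1]^V$ with $z\in\mathbf Z^V$. A polytope $P$ is *box-integral* if all vertices of $P\cap K$ are integral for every unit cube $K$. A function $\omega$ is *integrally concave* if its cells are box-integral and $\omega=\hat\omega$ on $\mathbf Z^V$. This agrees with the definition in [5]; see [19, Theorem 3.29]. In this case every lattice point of $\operatorname{argmax}\hat\omega[p]$ maximizes $\omega[p]$.

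A *step* of a box-integral polytope $P$ is the difference of the two ends of an edge of some $P\cap K$. It is a nonzero vector with entries $0,\pm1$. The steps of an integrally concave function are the steps of its cells. Every edge of a cell is parallel to a step.

The *signed graph* $G(\omega)$ has vertex set $V$. Distinct $u,v$ are joined by an edge of sign $\sigma\in\{+1,-1\}$ if
$$d(u)d(v)=\sigma\quad\text{for some step } d \text{ of }\omega.$$
A pair may be joined by edges of both signs. A positive edge says that the two variables can move together in a minimal change of an optimal solution. A negative edge says that one can replace the other.

Tilts and translates preserve integral concavity and the signed graph. The cells of a direct sum are the products of cells of its summands. Hence a direct sum is integrally concave if and only if its summands are, and its graph is the disjoint union of their graphs. Replacing $x(v)$ by $-x(v)$ reverses the signs of the edges at $v$.

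### 2.2 Examples

**Example 2.1 (Set function)** Every function with effective domain in $\{0,1\}^V$ is integrally concave. If the domain is $\{0,1\}^2$, the graph has one edge, whose sign is that of $\omega(1,1)+\omega(0,0)-\omega(1,0)-\omega(0,1)$. It has no edge if this number is zero. □

**Example 2.2 (M♮-concave function)** A function is M-concave [17] if, for $x,y$ in its domain and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$\omega(x)+\omega(y)\le\omega(x-\chi_u+\chi_v)+\omega(y+\chi_u-\chi_v).$$
M♮-concave functions are obtained by dropping one coordinate, and they include the M-concave functions.

A function is M♮-concave if and only if each $\operatorname{argmax}\omega[p]$ is the set of lattice points of an integral g-polymatroid [17, Theorem 4.4], [19, Theorem 6.30]. A polytope is a g-polymatroid if and only if its edges are parallel to vectors $\chi_u$ or $\chi_u-\chi_v$. A nonempty intersection of an integral g-polymatroid with an integer box is again an integral g-polymatroid [8]. □

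**Example 2.3 (L♮-concave function)** A function is L♮-concave if and only if each $\operatorname{argmax}\omega[p]$ is the set of integer solutions of a system of inequalities
$$x(u)-x(v)\le\beta,\qquad \pm x(u)\le\beta, \tag{2.1}$$
with integral right-hand sides [19, Theorem 7.17]. Supermodular set functions are the basic examples. □

### 2.3 Fundamental properties

**Lemma 2.1** *Let $R=-R$ be a set of vectors. Suppose that the affine hull of every face of a polytope $P$ is defined by equations $\langle a,x\rangle=\beta$ with $a\in R$ and $\beta\in\mathbf Z$. Then $P$ is defined by inequalities of the same form.*

(Proof) Among the equations of a facet, one does not hold on all of $P$. It defines that facet inside the affine hull of $P$. □

**Theorem 2.2** *A function is M♮-concave, L♮-concave or separable concave if and only if it is integrally concave and its graph has, respectively, no positive edge, no negative edge or no edge.*

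(Proof) There is no positive edge exactly when every step is $\pm\chi_u$ or $\chi_u-\chi_v$. The first assertion therefore follows from Example 2.2.

Let $\omega$ be L♮-concave. The intersection of a cell with a unit cube is defined by a totally unimodular system (2.1), so it is integral. The equations of one of its edges force all nonconstant coordinates to move by the same amount. Thus the graph has no negative edge.

Conversely, suppose there is no negative edge. Let $P$ be a cell, and choose a unit cube $K$ with $\dim(P\cap K)=\dim P$. Take vertices $x,y$ of $P\cap K$ with $y\not\le x$. Fixing the coordinates on which they agree gives a face of $P\cap K$. Every edge vector $d$ leaving $x$ in this face satisfies $d(v)\in\{0,y(v)-x(v)\}$, and $y-x$ is a nonnegative combination of these vectors. So one of them has a positive entry, and by assumption it has no negative entry. Then $x+d$ is a vertex with $x\le x+d\le x\vee y$. Repeating this, we find that $x\vee y$ is a vertex. Similarly $x\wedge y$ is a vertex.

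The vertices of $P\cap K$ thus form a sublattice of the cube. The affine hull of such a sublattice is defined by equations $x(u)=\beta$ and $x(u)-x(v)=\beta$ with integral $\beta$. This applies to every cell, so Lemma 2.1 and Example 2.3 show that $\omega$ is L♮-concave.

Finally, the functions that are both M♮-concave and L♮-concave are the separable concave functions [19, Theorem 8.49]. □

## 3 Identification of Variables

The Fenchel problem arises from a direct sum by identifying variables in pairs. We make these identifications one at a time and follow what happens to the steps.

**Lemma 3.1** *Let $P\subseteq\mathbf R^W$ be a box-integral polytope and let $a,b\in W$ be distinct. Suppose that $d(a)d(b)\ge0$ for every step $d$ of $P$. Then*
$$P':=P\cap\{x\mid x(a)=x(b)\}$$
*is box-integral. Every step of $P'$ is either a step of $P$, or a sum $d'+d''$ of two steps of $P$ with disjoint supports and $d'(a)=d''(b)\ne0$.*

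(Proof) Put $c(x):=x(a)-x(b)$ and $H:=\{x\mid c(x)=0\}$. Fix a unit cube $K$ and put $N:=P\cap K$. The form $c$ is integral at the vertices of $N$, and by assumption it changes by at most one along an edge. Hence no edge has its ends strictly on opposite sides of $H$. Every vertex of $N\cap H$ is therefore a vertex of $N$, and $P'$ is box-integral.

Let $[x,y]$ be an edge of $N\cap H$ that is not an edge of $N$, and let $Q$ be the smallest face of $N$ containing it. The hyperplane $H$ meets the relative interior of $Q$, and $Q\cap H=[x,y]$. So $Q$ is a polygon not contained in $H$, and $[x,y]$ is a diagonal of $Q$.

Some two coordinates parametrize the plane of $Q$. They map the vertices of $Q$, of which there are at least four, injectively to the corners of a unit square. Hence $Q$ is a parallelogram, with vertices
$$x,\quad x+d',\quad x+d'',\quad x+d'+d''=y.$$
The steps $d'$ and $d''$ have disjoint supports, because a coordinate in both supports would take three values on these vertices. Also $c(d')=-c(d'')\ne0$, so both supports meet $\{a,b\}$. We may assume that the support of $d'$ contains $a$ and that of $d''$ contains $b$. Then $d'(a)=c(d')=-c(d'')=d''(b)$. □

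Let $F$ be an integrally concave function on $\mathbf Z^W$. Let $\mathcal M$ be a set of disjoint pairs in $W$, called *links*. An *alternating path* is a sequence of distinct elements $w_0,w_1,\dots,w_{2k+1}$, with $k\ge0$, such that

- each $w_{2i}w_{2i+1}$ is a specified edge of $G(F)$;
- each $\{w_{2i-1},w_{2i}\}$ is a link.

Its *sign* is the product of the signs of its edges in $G(F)$. If $\{w_{2k+1},w_0\}$ is also a link, we obtain an *alternating cycle*, with the same sign. For $\mathcal N\subseteq\mathcal M$ put
$$P_{\mathcal N}:=\{x\in P\mid x(a)=x(b)\text{ for all }\{a,b\}\in\mathcal N\}.$$

**Lemma 3.2** *Suppose there is no negative alternating cycle. For every cell $P$ of $F$ and every $\mathcal N\subseteq\mathcal M$, the following hold.*

(1) *$P_{\mathcal N}$ is box-integral.*

(2) *Let $d$ be a step of $P_{\mathcal N}$, and let $u,v$ be distinct elements of its support that belong to no link of $\mathcal N$. Then the support of $d$ contains an alternating path from $u$ to $v$ of sign $d(u)d(v)$.*

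(3) *$d(a)d(b)\ge0$ for every step $d$ of $P_{\mathcal N}$ and every $\{a,b\}\in\mathcal M\setminus\mathcal N$.*

(Proof) Statement (3) follows from (2), since a negative path from $a$ to $b$ would close to a negative cycle. We prove (1) and (2) by induction on $|\mathcal N|$. For $\mathcal N=\emptyset$ they hold by definition.

Add a link $\{a,b\}$ to $\mathcal N$. By (3), Lemma 3.1 applies to $P_{\mathcal N}$, and this gives (1). In (2), the induction hypothesis supplies the path unless $d=d'+d''$ as in Lemma 3.1, with $u$ and $v$ in different supports. Say $u$ is in the support of $d'$. Take a path from $u$ to $a$ in the support of $d'$, then the link $\{a,b\}$, then a path from $b$ to $v$ in the support of $d''$. No element is repeated, because the supports are disjoint. The sign is
$$d'(u)\,d'(a)\,d''(b)\,d''(v)=d(u)d(v).\qquad\square$$

Write $\mathcal M=\{\{a_i,b_i\}\mid i=1,\dots,m\}$ and $c_i(x):=x(a_i)-x(b_i)$, and define
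$$\Phi(p):=\max_{x\in\mathbf Z^W}\Big\{F(x)+\sum_{i=1}^m p_ic_i(x)\Big\}\qquad(p\in\mathbf R^m).$$

**Theorem 3.3 (Identification Theorem)** *Let $F$ be integrally concave, and suppose there is no negative alternating cycle. Then*
$$\max\{F(x)\mid x\in\mathbf Z^W,\ c_1(x)=\dots=c_m(x)=0\}=\inf_{p\in\mathbf R^m}\Phi(p),\tag{3.1}$$
*and the infimum is attained if it is finite. If $F$ is integer-valued, the same holds with $p\in\mathbf Z^m$.*

(Proof) By linear programming duality, the right-hand side equals the maximum of $\hat F$ over the real solutions of $c_1=\dots=c_m=0$.

Suppose this maximum is $-\infty$. Then so is the left-hand side of (3.1). By separation, some rational $p$ makes $\sum p_ic_i$ negative on the domain of $F$. Hence $\Phi$ tends to $-\infty$ along integral multiples of $p$.

Now suppose the maximum is finite. Let $p$ minimize $\Phi$, and let $P$ be the cell on which $\hat F+\sum p_ic_i$ is maximal. By complementary slackness, the real optimal solutions form the nonempty polytope $P_{\mathcal M}$. It is box-integral by Lemma 3.2, and each of its lattice points satisfies $F(x)=\Phi(p)$. This proves (3.1). It also shows that the maximizers on the left are exactly the lattice points of $P_{\mathcal M}$.

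For integer-valued $F$ we find an integral minimizer by induction on $m$, the case $m=0$ being trivial. Let $\mathcal N$ consist of the first $m-1$ links, and put
$$\varphi(t):=\max\{F(x)+t\,c_m(x)\mid x\in\mathbf Z^W,\ c_1(x)=\dots=c_{m-1}(x)=0\}.$$
Applying (3.1) to the tilt $F+tc_m$ and to $\mathcal N$ gives
$$\varphi(t)=\min_{p_1,\dots,p_{m-1}}\Phi(p_1,\dots,p_{m-1},t).$$
So $\varphi$ is a piecewise linear convex function with $\min\varphi=\min\Phi$.

Claim: Every breakpoint of $\varphi$ is an integer.

The maximizers in $\varphi(t)$ are the lattice points of $P_{\mathcal N}$ for some cell $P$ of $F$. At a breakpoint, $c_m$ is not constant on $P_{\mathcal N}$. Hence there are maximizers $x$ and $x+d$, where $d$ is a step of $P_{\mathcal N}$ with $c_m(d)\ne0$. Lemma 3.2(3) gives $c_m(d)=\pm1$. The claim follows from
$$t\,c_m(d)=F(x)-F(x+d)\in\mathbf Z.$$

Either $\varphi$ is constant or it attains its minimum at a breakpoint. In both cases it has an integral minimizer $t$. The induction hypothesis, applied to the integer-valued function $F+tc_m$ and to $\mathcal N$, supplies integral $p_1,\dots,p_{m-1}$. □

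## 4 Duality

### 4.1 Duality theorems

Let $G_1,G_2$ be signed graphs on $V$. An *alternating closed walk* is a cyclic sequence $v_1,\dots,v_{2k}$, with $k\ge1$, whose consecutive members are joined by specified edges taken alternately from $G_1$ and $G_2$. It is an *alternating cycle* if the $v_i$ are distinct. It is *negative* if it uses an odd number of negative edges, counted with multiplicity.

For functions $\omega$ and $-\zeta$ we use the conjugates of [17]:
$$\omega^\circ(p):=\min_x\{\langle p,x\rangle-\omega(x)\},\qquad \zeta^\bullet(p):=\max_x\{\langle p,x\rangle-\zeta(x)\}.$$

**Theorem 4.1 (Duality Theorem)** *Let $\omega$ and $-\zeta$ be integrally concave functions with finite effective domains, such that $G(\omega)$ and $G(-\zeta)$ form no negative alternating cycle.*

(1) [Primal integrality] *We have*
$$\max_{x\in\mathbf Z^V}\{\omega(x)-\zeta(x)\}=\inf_{p\in\mathbf R^V}\{\zeta^\bullet(p)-\omega^\circ(p)\},\tag{4.1}$$
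*and the infimum is attained if it is finite.*

(2) [Dual integrality] *If $\omega$ and $\zeta$ are integer-valued, the same holds with $p\in\mathbf Z^V$.*

(3) [Separation] *If $\omega\le\zeta$, there are $\alpha$ and $p$ with $\omega(x)\le\alpha+\langle p,x\rangle\le\zeta(x)$ for all $x\in\mathbf Z^V$. They can be chosen integral if $\omega$ and $\zeta$ are integer-valued.*

(Proof) Apply Theorem 3.3 to $F(x,y):=\omega(x)-\zeta(y)$ and the forms $y(v)-x(v)$, for $v\in V$. The graph $G(F)$ is the disjoint union of $G(\omega)$ and $G(-\zeta)$, so the two notions of alternating cycle agree. Since $\Phi=\zeta^\bullet-\omega^\circ$, we obtain (1) and (2).

For (3), use (1) or (2) to find $p$ with $\zeta^\bullet(p)\le\omega^\circ(p)$, and put $\alpha:=-\omega^\circ(p)$. □

**Remark 4.1** The three known theorems follow from Theorem 2.2. For two M♮-concave functions all edges are negative, and an alternating cycle has an even number of edges. For two L♮-concave functions all edges are positive. If one function is separable, there is no alternating cycle. □

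**Remark 4.2** Finiteness of the domains can be replaced by attainment of a finite primal maximum. Call a function with infinite domain integrally concave if its restrictions to finite boxes are, and define its graph as the union of their graphs. If $x^*$ is optimal, apply Theorem 4.1 on the box $\|x-x^*\|_\infty\le1$. The resulting $p$ makes $x^*$ a local maximizer of $\omega[-p]$ and of $(-\zeta)[p]$. For integrally concave functions, such a local maximizer is global [5]. Attainment is automatic for integer-valued functions with a finite optimal value. □

**Theorem 4.2** *Let $G_1,G_2$ be signed graphs on $V$. The identity (4.1) holds for all integrally concave $\omega,-\zeta$ with $G(\omega)\subseteq G_1$ and $G(-\zeta)\subseteq G_2$ if and only if $G_1,G_2$ form no negative alternating cycle.*

(Proof) Sufficiency is Theorem 4.1. Suppose a negative alternating cycle is given. Let $B_j$ be the set of $x\in\{0,1\}^V$ that vanish off the cycle and satisfy the following for each edge $uv$ of the cycle taken from $G_j$: $x(u)=x(v)$ if the edge is positive, and $x(u)+x(v)=1$ if it is negative.

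These edges are disjoint, so the graph of the indicator of $B_j$ consists of exactly these edges. Let $\omega$ and $-\zeta$ be the two indicators. The sets $B_1$ and $B_2$ are disjoint, but their convex hulls share the point equal to $1/2$ on the cycle and $0$ elsewhere. The two sides of (4.1) are $-\infty$ and $0$. □

**Example 4.1** Let $V$ be the integers modulo $5$. On $\{0,1,2\}^V$ define
$$\omega(x):=-\sum_i x(i)^2-\varepsilon\sum_i[x(i)\ge1]\,[x(i+1)\ge2],$$
$$-\zeta(x):=-\sum_i x(i)^2+\varepsilon\sum_i[x(i)\ge1]\,[x(i+2)\ge2],$$
where brackets denote truth values and $\varepsilon>0$ is small. Every cell lies in a unit cube, so both functions are integrally concave. On the vertices of a unit cube, each function is an affine function plus bilinear terms in disjoint pairs of variables.

Hence $G(\omega)$ is a negative pentagon and $G(-\zeta)$ is a positive pentagram. Every alternating cycle has length four, and so has two negative edges. Duality therefore holds between all tilts and translates of this M♮-concave function and this L♮-convex function. □

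### 4.2 Sums of several functions

Let $\omega_j$ be a function on $\mathbf Z^{V_j}$ for $j=1,\dots,r$, with $V=\bigcup_jV_j$. The *incidence graph* is the bipartite graph joining each term $j$ to the variables in $V_j$.

**Theorem 4.3** *Suppose that every term is integrally concave, and that each term on a cycle of the incidence graph is designated as M♮-concave or as L♮-concave and has that property. Suppose that every cycle contains an even number of terms designated M♮-concave. If the left-hand side is finite, then*
$$\max_{x\in\mathbf Z^V}\sum_j\omega_j(x|_{V_j})=\min\Big\{\sum_j\max\omega_j[p_j]\ \Big|\ \sum_{j:\,v\in V_j}p_j(v)=0\ \ (v\in V)\Big\}.$$
*The vectors $p_j\in\mathbf R^{V_j}$ can be chosen integral if the terms are integer-valued.*

(Proof) Give each term its own variables. For each $v\in V$ add a function $\delta_v$, with one variable for each term containing $v$. It is the indicator of $\{(t,\dots,t)\mid t\in I\}$, where $I$ is a long integer interval, and it is L♮-concave. Let $F$ be the direct sum of all these functions, with one link for each edge of the incidence graph.

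The links of an alternating cycle form a closed trail in the incidence graph, and this trail is an edge-disjoint union of cycles. It therefore visits only designated terms, and it passes through M♮-concave terms an even number of times. By Theorem 2.2 it is positive, so Theorem 3.3 applies.

An optimal solution maximizes each tilted $\delta_v$ at an interior point of $I$. Hence the optimal multipliers at $v$ sum to zero, and $\delta_v$ contributes zero to $\Phi$. This gives feasible $p_j$ that attain the left-hand side. Every feasible choice of the $p_j$ is clearly an upper bound. □

**Remark 4.3** Theorem 3.3 is also an existence theorem for equilibrium prices in a network of bilateral trades. The links are the trades, and the direct summands of $F$ are the valuations of the traders. Suppose, as in the substitutes setting of [12], that each valuation becomes M♮-concave when the signs of the sales are reversed. Then the negative edges of an alternating cycle are its changes of direction, and their number is even. Theorem 3.3 allows any other mixture of substitutes and complements that keeps all alternating cycles positive. □

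## 5 Necessity of the Exchange Property

For one fixed pair of functions, a negative cycle may be harmless. The indicators of $\{0,(1,1,1)\}$ and $\{0,(1,-1,0)\}$ form a negative cycle of length two. Yet translates of their convex hulls meet only in lattice points, because of the third coordinate. We show that this cannot happen once copies of the functions may be combined.

### 5.1 Networks of copies

A *network* consists of finitely many functions on disjoint sets of variables, called *nodes*. Each variable is *free*, or *pinned* to an integer, or *linked* to exactly one other variable, which must take the same value.

The *integer problem* is to maximize the sum of the nodes over lattice points, subject to the pins and links. The *relaxed problem* uses the concave closures and real variables. The network is *exact* if the two optimal values agree, the value $-\infty$ being allowed. By linear programming duality, exactness is the min-max identity with real multipliers for the pins and links.

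A *network of cells* is obtained by choosing one cell of each node. Its *polytope* consists of the points in the product of these cells that satisfy the pins and links.

**Lemma 5.1**

(1) *Every vertex of the polytope of a network of cells is the unique optimal solution of the relaxed problem for suitable tilts of the nodes.*

(2) *If all networks that consist of one tilt of $\omega$, with some variables pinned, are exact, then $\omega$ is integrally concave.*

(3) *Let $\omega_1,\dots,\omega_m$ be integrally concave, and let $u_iv_i$ be an edge of $G(\omega_i)$. Suppose the product of the signs of these edges is negative. Link $v_i$ in node $i$ to $u_{i+1}$ in node $i+1$, cyclically. Then suitable translations, tilts and pins make this network inexact.*

(Proof) (1) Tilt each node so that the chosen cell is the set of maximizers of its closure. The polytope is then the optimal set of the relaxed problem. Since the problem is polyhedral, a further small tilt selects any given vertex.

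If the tilted network is exact, that vertex is integral, because an integer optimum is then also a relaxed optimum.

(2) Pinning all variables gives $\omega=\hat\omega$ on the lattice. For a cell $P$ and a unit cube $K$, every vertex of $P\cap K$ is a vertex of a section of $P$ obtained by pinning some variables. It is integral by (1).

(3) The edge $u_iv_i$ comes from a step $d_i$, that is, from an edge $E_i$ of the intersection of a cell with a unit cube. Choose the smallest face of that cell containing $E_i$, and pin the variables outside the support of $d_i$ to their values on $E_i$. What remains is a segment containing $E_i$. Its points have the form $z_i+t_id_i$, where $z_i$ is the midpoint of $E_i$.

Translate so that $z_i(u_i)=z_i(v_i)=1/2$. The links read
$$t_id_i(v_i)=t_{i+1}d_{i+1}(u_{i+1}).$$
Going once around the cycle gives $t_1=-t_1$. So all $t_i$ vanish, and the polytope is a single nonintegral point. Now apply (1). □

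Let $\omega_1,\omega_2$ be functions on the same lattice $\mathbf Z^V$. A *network of copies* of $(\omega_1,\omega_2)$ has left nodes that are tilted translates of $\omega_1$ and right nodes that are tilted translates of $\omega_2$. Each link joins a variable $v$ of a left node to the same variable $v$ of a right node.

**Theorem 5.2** *All networks of copies of $(\omega_1,\omega_2)$ are exact if and only if both functions are integrally concave and their graphs form no negative alternating closed walk.*

(Proof) Necessity follows from Lemma 5.1(2) and (3), using one node for each edge of the walk.

For sufficiency, replace every pin by a link to a new node, the indicator of one integer. An alternating cycle of the network avoids these new nodes. It projects to an alternating closed walk of the same sign, so it is positive. Theorem 3.3 applies. □

Cycles and closed walks give different conditions. In Example 4.1, the closed walk that adds $1$ and $2$ alternately, five times each, is negative.

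Taking $\omega_1=\omega_2$ recovers the exchange property from duality, with no assumption on the function.

**Theorem 5.3** *All networks of copies of $(\omega,\omega)$ are exact if and only if, after the signs of some variables are reversed, $\omega$ is the direct sum of an M♮-concave function and an L♮-concave function. Either summand may be absent.*

(Proof) By Theorem 5.2, exactness means that $\omega$ is integrally concave and every closed walk of even length in $G(\omega)$ is positive. The stated direct sums have this property.

Conversely, consider a component of $G(\omega)$ and a base vertex in it. The pairs (parity of length, sign) of the closed walks at this vertex form a subgroup of $\mathbf Z/2\times\{\pm1\}$. It does not contain (even, $-1$). So either every closed walk in the component is positive, or every closed walk has sign $(-1)^{\text{length}}$.

We use Harary's argument [11]. In the first case, reverse the variables that are reached from the base vertex by a negative walk. All edges become positive. In the second case, apply the same procedure to the graph with opposite signs. All edges become negative.

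We obtain a partition $V=V_M\cup V_L$, with only negative edges in $V_M$, only positive edges in $V_L$, and no edges between them. Every edge of a cell is parallel to a vector supported in one of the two parts.

Consider the piecewise linear function $h(p):=\max\omega[p]$. Across a wall between two linear pieces, its gradient changes by an edge of a cell, and this edge is normal to the wall. A generic segment parallel to $\mathbf R^{V_L}$ therefore crosses only walls whose normals are supported in $V_L$. So the $V_M$-part of the gradient does not depend on $p|_{V_L}$, and $h$ is a direct sum. By conjugacy $\hat\omega$ is a direct sum, and hence so is $\omega$. Theorem 2.2 identifies the summands. □

### 5.2 Symmetric classes

A class of functions, on arbitrary finite sets of variables, is *symmetric* if

- it is closed under renaming of variables, direct sums, tilts and translations;
- it contains the indicator of every nonempty finite interval of $\mathbf Z$.

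The separable concave, M♮-concave, L♮-concave and integrally concave functions form symmetric classes.

**Theorem 5.4 (Classification Theorem)** *Let $\mathcal C_1,\mathcal C_2$ be symmetric classes. The identity (4.1) holds for all $\omega\in\mathcal C_1$ and $-\zeta\in\mathcal C_2$ on a common set of variables if and only if one of the following is true.*

(i) *All members of both classes are M♮-concave.*

(ii) *All members of both classes are L♮-concave.*

(iii) *All members of one class are separable concave, and all members of the other are integrally concave.*

*In these cases dual integrality also holds for the integer-valued members.*

(Proof) Sufficiency and the last assertion follow from Theorem 4.1 and Remark 4.1.

For necessity, call a network *two-sided* if its nodes are divided into left nodes from $\mathcal C_1$ and right nodes from $\mathcal C_2$, and every link joins the two sides. Link each pinned variable to a new node on the opposite side, the indicator of a one-point interval. Treat each free variable likewise, using an interval long enough to impose no restriction. Now take the direct sum on each side and name the variables by their links. The result is a pair of functions from $\mathcal C_1$ and $\mathcal C_2$ on a common set of variables. Hence every two-sided network is exact.

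By Lemma 5.1(2), all members of both classes are integrally concave. If the graphs of one class have no edges, (iii) holds by Theorem 2.2. Otherwise, Lemma 5.1(3) with $m=2$ shows that every edge occurring in $\mathcal C_1$ has the same sign as every edge occurring in $\mathcal C_2$. So all edges in both classes have one sign, and Theorem 2.2 gives (i) or (ii). □

## 6 Bounded Denominators

### 6.1 Theorem

We say that a symmetric class $\mathcal C$ *has denominator $k$* if, for all $\omega_1,\omega_2\in\mathcal C$ on a common set $V$, the function $\hat\omega_1+\hat\omega_2$ has a maximizer in $\frac1k\mathbf Z^V$ unless it is identically $-\infty$. The members of $\mathcal C$ are not assumed to be integrally concave.

**Theorem 6.1** *For a symmetric class $\mathcal C$, the following are equivalent.*

(a) *$\mathcal C$ has denominator $k$ for some positive integer $k$.*

(b) *$\mathcal C$ has denominator $2$.*

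(c) *One of the following holds for all cells of all members of $\mathcal C$:*

&emsp;(M±) *every edge is parallel to some $\chi_u$ or $\chi_u\pm\chi_v$;*

&emsp;(L±) *the cell is defined by inequalities $\pm x(u)\le\beta$ and $\pm x(u)\pm x(v)\le\beta$, with $u\ne v$ and integral $\beta$.*

The polytopes in (M±) are the bisubmodular polytopes, and those in (L±) have unit coefficients and two variables per inequality. Both types are familiar [9], [13], [14], and the implication (c) ⇒ (b) is a standard half-integrality argument. The new assertion is that there is no other possibility.

### 6.2 Proof of Theorem 6.1

The implication (b) ⇒ (a) is trivial.

**(c) ⇒ (b).** Let $A$ be a nonsingular $\{0,\pm1\}$-matrix with at most two nonzero entries in each row. We recall why $A^{-1}$ is half-integral. Suppose that $Ax$ is integral and $x(u)\notin\frac12\mathbf Z$. Put $y(v):=\pm1$ if $x(v)\equiv\pm x(u)$ modulo $1$, and $y(v):=0$ otherwise. Then $y\neq0$ and $Ay=0$, a contradiction. By transposition, $A^{-1}$ is also half-integral if each column has at most two nonzero entries.

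The maximizers of $\hat\omega_1+\hat\omega_2$ form an intersection of two cells. A vertex of this intersection is the only common point of the affine hulls of two faces.

Under (L±), these affine hulls are given by equations with at most two variables each. Under (M±), the orthogonal complement of the direction space of a face has a basis of $\{0,\pm1\}$-vectors with disjoint supports. Each variable then occurs in at most two of the equations. In both cases the right-hand sides are integral, and a nonsingular subsystem shows that the vertex is half-integral.

**(a) ⇒ (c).** We consider two-sided networks of cells with all nodes in $\mathcal C$. By Lemma 5.1(1) and the construction in the proof of Theorem 5.4, the vertices of their polytopes have coordinates in $\frac1k\mathbf Z$. Exchanging the two sides of a network gives its *mirror image*.

A *gadget* is such a network whose polytope is a segment $[0,d]$ with $d\ne0$. Its *ports* are the free variables $u$ with $d(u)\ne0$, and $d(u)$ is the *value* of the port. We consider the values up to a common positive factor. Gadgets are obtained in two ways.

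- If the polytope of a network has an edge $[0,d]$, replace each cell by its smallest face containing the projection of that edge. The new polytope is $[0,d]$.
- Two gadgets can be *joined* by linking a port of one to a port of the other with the same sign, after mirroring one gadget if necessary. Their values are rescaled to agree on the link.

Claim 1: In a gadget, ports of the same sign have the same value.

Suppose two ports have values $\alpha,\beta$ with $0<\beta/\alpha<1$. Join $n$ copies in a chain, linking the $\beta$-port of each copy to the $\alpha$-port of the next. The nonzero vertex of the resulting segment has a nonzero coordinate of absolute value at most $C(\beta/\alpha)^n$, where $C$ does not depend on $n$. For large $n$ this is less than $1/k$, a contradiction.

Claim 2: Every edge of a cell is parallel to a $\{0,\pm1\}$-vector.

Let the edge have direction $d$. Translating either end to the origin gives gadgets with values $d$ and $-d$. By Claim 1, it remains to compare entries $d(u)>0>d(v)$. Join port $v$ of the first gadget to port $u$ of the second. The result has positive ports of values $d(u)$ and $d(v)^2/d(u)$. Claim 1 gives $d(u)=-d(v)$.

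If every edge direction has at most two nonzero entries, (M±) holds. So assume that some edge direction has at least three. We prove (L±).

Choose three of these entries. Two of them have the same sign. Join the gadget of this edge to its mirror image at the third port. This gives a gadget with two left ports and two right ports, all of one value, which we call a *splitter*. Using both $d$ and $-d$, we obtain a positive and a negative splitter.

Link a free variable $x(u)$ of a network to a positive splitter. Near the origin, the only restriction this imposes is $x(u)\ge0$. It also provides free copies of $x(u)$ on both sides, and repetition provides any number of them. A negative splitter does the same with $x(u)\le0$. Thus we can prescribe the signs of free variables and impose equations between those of the same sign, while keeping a free copy of each.

Suppose some gadget has ports of values $1$ and $-\lambda$ with $\lambda>0$. Then $\lambda$ is the same for all such gadgets and pairs of ports: join two of them at their negative ports and apply Claim 1. In this case we can also impose $x(v)=-\lambda x(u)$ near the origin, for a nonnegative variable $x(u)$ and a nonpositive variable $x(v)$. If there is no such gadget, put $\lambda:=1$.

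Claim 3: The direction space of every cell $P$ is defined by equations $x(u)=0$ and $x(u)=\pm x(v)$.

Translate $P$ so that $0$ is a vertex, and let $T$ be the cone generated by $P$. Choose a closed orthant $O$ with $\dim(T\cap O)=\dim P$. Put $y(u):=x(u)$ for the nonnegative coordinates of $O$, and $y(u):=-x(u)/\lambda$ for the others. Call two variables *comparable* if they have the same sign in $O$, or if a gadget with ports of both signs exists.

The hyperplanes $y(u)=y(v)$, for comparable $u,v$, cut $O$ into simplicial cones. Each cone is given by one chain of inequalities $y(u_1)\ge y(u_2)\ge\dots\ge0$ for each class of comparable variables. Choose such a cone $D$ with $\dim(T\cap D)=\dim P$.

Consider an extreme ray of $T\cap D$. It is also an extreme ray of the cone obtained from $T\cap O$ by imposing those equations $y(u)=y(v)$, with $u,v$ comparable, that hold on the ray. By the constructions above, this cone is realized near the origin by a network with a free copy of every variable of $P$. So the ray gives a gadget.

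By Claim 1 and the definition of $\lambda$, the nonzero $y$-coordinates on the ray are equal and belong to comparable variables. A vector of $D$ of this form spans an extreme ray of $D$. Hence $T\cap D$ is generated by extreme rays of the simplicial cone $D$, and so it is a face of $D$.

The span of this face is the direction space of $P$. It is defined by equations $y(u)=0$ and $y(u)=y(v)$. By Claim 2 it is also spanned by $\{0,\pm1\}$-vectors. An equation $x(v)=-\lambda x(u)$ with $\lambda\ne1$ therefore forces $x(u)=x(v)=0$ on this space, and can be replaced by these two equations. This proves Claim 3.

Every face of a cell is a cell and contains a lattice point. Claim 3 and Lemma 2.1 now give (L±). □

## 7 Conclusion

For integrally concave functions, the exchange property says that the signed graph has no positive edge. The duality theorem of [17] then holds because an alternating cycle has even length. The same argument applies to every pair of graphs without a negative alternating cycle, and among symmetric classes it leaves exactly the three known cases.

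The necessity results concern sign patterns, networks of copies and symmetric classes. They do not characterize duality for one fixed pair of functions, as the example at the beginning of Section 5 shows. It remains open to find a combinatorial criterion for a fixed pair that contains both Theorem 4.1 and the unimodular theory of [3].
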